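# Characterizing the Uncovered Set by Clone Independence and Linear-Size Supports for Winners and Losers

Claude

*Autonomous unpublished manuscript*

## Abstract

A support explains why a candidate wins or loses a tournament by exhibiting pairwise comparisons that force this outcome. The size of supports has so far been determined one rule at a time. We ask which rules have short supports at all. For unweighted tournaments on $m$ candidates, we prove that the uncovered set is the only neutral, clone-independent solution that follows the majority on two candidates and gives every winner and every loser a support of size $O(m)$. For weighted tournaments with a fixed even number of voters, we prove a gap theorem for all neutral, clone-independent solutions. Either the outcome for a candidate is determined by covering-like tests against single rivals, and all candidates have supports of size $O(m)$, or for every large $m$ some winner or loser needs more than $m^{12/11}$ comparisons.

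## 1 Introduction

A collective decision is easier to trust when it can be checked from a small part of the data. Contet, Grandi, and Mengin (2025) formalize this idea for tournaments through *minimal supports*, the minimal sets of comparisons that force a candidate to win. They later extend it to losers (Contet, Grandi, and Mengin 2026). For a fixed number of voters and $m$ candidates, the six rules they analyze fall into two groups. Maximin, the uncovered set and its weighted variant explain every candidate with $O(m)$ comparisons. Copeland and Borda need $\Theta(m^2)$ comparisons for some winners, and the top cycle needs as many for some losers.

Someone choosing a rule faces the converse question: if every candidate is owed a short explanation, which rules remain available? Examining more rules individually cannot settle this, since a better rule might always be found.

We answer the question for neutral rules that are *independent of clones* (Tideman 1987), the standard requirement that entering several versions of one proposal should not affect the other proposals. Among such rules on unweighted tournaments that follow the majority on two candidates, exactly one has linear-size supports for all winners and losers: the uncovered set. We assume neither monotonicity, nor Pareto optimality, nor efficient computability. Explanation size can therefore serve as an axiom.

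| Tournaments | Solution | Worst-case size of a smallest support |
|---|---|---|
| Unweighted | Uncovered set | $m-1$ (known) |
| Unweighted | Any other that respects majority | $\omega(m)$ |
| $n$-weighted, $n$ even | Local | $O(m)$ |
| $n$-weighted, $n$ even | Any other | $>m^{12/11}$ for large $m$ |

*Table 1: Results for neutral, clone-independent solutions. The number $n$ of voters is fixed, and the worst case ranges over winners and losers.*

Section 2 fixes the model. Section 3 defines explanation size and *local* solutions, which extend covering to weighted tournaments. Section 4 presents the characterization and the gap theorem, summarized in Table 1.

### 1.1 Related Work

The closest works are the two papers of Contet, Grandi, and Mengin (2025, 2026). We take from them the notion of support, its size, and the value $m-1$ for the uncovered set. Their definitions build on possible and necessary winners (Konczak and Lang 2005; Aziz et al. 2015). Maiti and Dey (2024) prove quadratic query lower bounds for computing several tournament solutions. These bounds also hold for the uncovered set, so they do not imply lower bounds on supports.

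The classical characterizations of the uncovered set are extremal. It is the finest Condorcet-consistent tournament solution satisfying expansion (Moulin 1986), and the coarsest Pareto-optimal majoritarian rule (Brandt, Geist, and Harrenstein 2016). Our axioms exclude finer, coarser and incomparable solutions alike. Clone independence is implied by the composition-consistency of Laffond, Lainé, and Laslier (1996), which many solutions satisfy.

Our proof for unweighted tournaments superimposes two sparse certificates. This use of graph packing comes from lower bounds for graph properties (see, e.g., Hajnal 1991), and its last stage is the exchange argument of Sauer and Spencer (1978).

## 2 Preliminaries

Fix a number of voters $n$. A *partial $n$-weighted tournament* $G$ consists of a finite nonempty set $V(G)$ of candidates and nonnegative integer weights with $\mu(u,v)+\mu(v,u)\le n$ for $u\neq v$. Its *size* is the sum of its weights. If equality always holds, we call it a *tournament*. A *completion* of a partial tournament is a tournament obtained by increasing weights.

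A tournament is determined by its *margins* $M(u,v)=\mu(u,v)-\mu(v,u)$, which lie in $\Sigma=\{-n,-n+2,\dots,n\}$ for $u\ne v$. We set $M(v,v)=0$, and write $u\to v$, or $u$ *beats* $v$, if $M(u,v)>0$. Unweighted tournaments are the case $n=1$.

A *solution* $S$ selects a nonempty set of winners from every $n$-weighted tournament, with any number of candidates. The *status* of a candidate is whether it wins or loses. A set $D$ is a *set of clones* if each candidate outside $D$ has the same margin against all members of $D$. We use three axioms.

- $S$ is *neutral* if it commutes with renaming candidates.
- $S$ is *clone-independent* if the following holds whenever all members but one, $d$, of a set of clones $D$ are deleted. Candidates outside $D$ keep their status, and $d$ wins afterwards if and only if some member of $D$ won before.
- $S$ *respects majority* if $a$ is the only winner of every two-candidate tournament with $a\to b$.

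In an unweighted tournament, $y$ *covers* $x$ if $y$ beats $x$ and every candidate that $x$ beats. The *uncovered set* $\mathrm{UC}$ selects the candidates that nobody covers. It satisfies all three axioms (Laffond, Lainé, and Laslier 1996).

**Example 1.** Let $a\to b\to c\to a$, together with $a\to d$, $b\to d$ and $d\to c$. Then $\{b,d\}$ is a set of clones, $b$ covers $d$, and the uncovered set is $\{a,b,c\}$.

## 3 Explanation Size and Local Solutions

### 3.1 Supports for Winners and Losers

**Definition 1.** Given a solution $S$, a tournament $G$ and a candidate $x$, a *support* for $x$ is a partial tournament that has $G$ as a completion and in all of whose completions $x$ has the same status. The *explanation size* $e_S(m)$ is the least $k$ such that every candidate of every $m$-candidate tournament has a support of size at most $k$.

The *graph* of a support is the undirected graph of the pairs on which it has positive weight. A support of size $k$ has at most $k$ edges, and changing margins outside these edges cannot change the status of $x$. Conversely, $k$ margins that determine the status of $x$ give a support of size at most $nk$.

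**Example 2.** In Example 1, the edges $a\to b$, $a\to d$, $b\to c$ form a support for the winner $a$ under $\mathrm{UC}$. The edges $b\to d$, $b\to c$, $a\to d$ form a support for the loser $d$.

### 3.2 Local Solutions

To test whether $y$ covers $x$, one only needs to know which combinations of results third candidates obtain against $x$ and $y$. We record this information for arbitrary weights.

**Definition 2.** Given a tournament and a candidate $x$, the *side* of $y\ne x$ is $a=M(y,x)$, and its *signature* is
$$P(y)=\{(M(z,x),M(z,y)) : z\notin\{x,y\}\}\ \cup\ (\{a\}\times\Sigma)\ \cup\ (\Sigma\times\{-a\}).$$
The *view* of $x$ is the set of pairs $(a,P)$ such that $P\neq\Sigma^2$ and $P$ is inclusion-minimal among the signatures of candidates with side $a$. A solution is *local* if the status of a candidate is a function of its view.

The last two sets in $P(y)$ contain the combinations that can be created by cloning $y$ or $x$.

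**Example 3.** For $n=1$, call the candidates that beat $x$ the *upper* side and those that $x$ beats the *lower* side. Call $y$ *special* if it covers $x$ or is covered by $x$, and *ordinary* otherwise. Equivalently, $y$ is special if all edges between $y$ and the opposite side point downward, from upper to lower. Here $P(y)\ne\Sigma^2$ exactly when $y$ is special. The view thus consists of two bits: whether $x$ is covered, and whether $x$ covers someone.

**Proposition 1.** *Given a fixed number of voters and a local solution $S$, we have $e_S(m)=O(m)$.*

*Proof.* Keep all margins of $x$. For each $y$ and each attained value of $(M(z,x),M(z,y))$, keep $M(z,y)$ for one such $z$. For each element of the view, keep all margins of one candidate with that side and signature. As $|\Sigma|$ is fixed, these are $O(m)$ margins. In any tournament sharing them, sides are unchanged, signatures can only grow, and the signatures chosen for the view are unchanged. The view is therefore the same. ∎

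## 4 Solutions with Short Supports

We now prove converses of Proposition 1 for neutral, clone-independent solutions. The two main arguments are sketched here and given in full in the Appendix.

### 4.1 Unweighted Tournaments

**Proposition 2.** *Given a neutral, clone-independent solution $S$ on unweighted tournaments, if $\liminf_m e_S(m)/m<\infty$, then $S$ is local.*

*Proof sketch.* Take two candidates with the same view, and enlarge both of their tournaments by cloning. We build a third, random tournament $X$ of the same size. We show that a linear-size support in either enlarged tournament can be relabeled so that it does not contradict a linear-size support in $X$. The two supports then have a common completion, so both candidates have the status found in $X$. ∎

This yields our characterization.

**Theorem 3.** *Given a neutral, clone-independent solution $S$ on unweighted tournaments that respects majority:*

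- *if $S=\mathrm{UC}$, then $e_S(m)=m-1$;*
- *otherwise, $e_S(m)/m\to\infty$.*

*Proof.* Smallest supports for $\mathrm{UC}$ have size $m-1$, both for winners (Contet, Grandi, and Mengin 2025) and for losers (2026, Corollary 2).

Suppose that $e_S(m)/m$ does not tend to infinity. By Proposition 2 and Example 3, it suffices to compare $S$ with $\mathrm{UC}$ on one candidate for each of the four views.

- In a 3-cycle, no candidate covers or is covered. All win by neutrality.
- In $a\to b$, candidate $a$ covers and is not covered. It wins.
- In $a\to b$, candidate $b$ is covered and does not cover. It loses.
- In the transitive tournament $a\to b\to c$, candidate $b$ covers and is covered. It loses, because $\{b,c\}$ is a set of clones and $b$ loses in $a\to b$.

Hence $S=\mathrm{UC}$. ∎

The second item applies, for instance, to the Banks set, the minimal covering set, the bipartisan set and the tournament equilibrium set, which are all composition-consistent (Laffond, Lainé, and Laslier 1996).

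Explaining losers is essential: the top cycle satisfies the three axioms and has supports of size $m-1$ for winners. Clone independence is needed to exclude the solution that selects all candidates with at least $(m-1)/2$ wins. Respect for majority is needed to exclude the solution that selects everybody.

### 4.2 Weighted Tournaments

With an even number of voters, clones can be tied with each other. This allows a different argument, which gives a polynomial gap.

**Theorem 4.** *Given a fixed even number of voters and a neutral, clone-independent solution $S$:*

- *if $S$ is local, then $e_S(m)=O(m)$;*
- *otherwise, $e_S(m)>m^{12/11}$ for all sufficiently large $m$.*

*Proof sketch.* Let $x$ have the same view in $X$ and in $Y$. We insert the structure of $Y$ into $X$ without changing the status of $x$. The old candidates obstruct a comparison with $Y$, because their margins against the inserted candidates deviate from those in $Y$. Short supports allow us to replace an obstructing candidate by many candidates that each deviate slightly less. They also allow us to keep the number of strong obstructions small. After polynomially many rounds, the deviations are so thinly spread that a short support cannot distinguish the tournament from one that reduces to $Y$. ∎

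For fixed $n$ there are finitely many views, so only finitely many solutions fall under the first item. An example is the deep uncovered set (Duggan 2013), in which $x$ loses if some $y$ beats every $z$ with $M(x,z)\ge0$, including $x$.

Theorem 4 also strengthens Theorem 3 for solutions that handle ties.

**Corollary 5.** *Given a fixed even number of voters and $a>0$, let $S$ be neutral and clone-independent and respect majority. If $S$ differs from the uncovered set of the relation $\to$ on some tournament whose margins are all $\pm a$, then $e_S(m)>m^{12/11}$ for all sufficiently large $m$.*

*Proof.* Otherwise $S$ is local. In a tournament with margins $\pm a$, replace $x$ by a 3-cycle of clones with margins $\pm a$, and let $x$ be one of them. This preserves the status of $x$ and the set of special candidates, and makes both sides nonempty. The signature of $y$ consists of the last two sets in Definition 2, together with the point $(-M(y,x),M(y,x))$ exactly when $y$ is ordinary. So the status depends only on the two bits of Example 3. The four cases in the proof of Theorem 3 then show that $S$ agrees with $\mathrm{UC}$. ∎

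## 5 Conclusions

Among neutral, clone-independent solutions on unweighted tournaments that respect majority, the demand for linear-size explanations of all winners and losers singles out the uncovered set. With a fixed even number of voters, neutrality, clone independence and the same demand force locality, and every non-local solution satisfying the two axioms pays a polynomial price.

Our bounds leave two questions open. First, we give no growth rate in Theorem 3 and do not claim that the exponent $12/11$ is optimal. We know no non-local, neutral, clone-independent solution with $e_S(m)=o(m^2)$. Second, our proofs do not cover solutions defined only for an odd number $n\ge3$ of voters.

## References

Aziz, H.; Brill, M.; Fischer, F.; Harrenstein, P.; Lang, J.; and Seedig, H. G. 2015. Possible and necessary winners of partial tournaments. *Journal of Artificial Intelligence Research* 54.

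Brandt, F.; Geist, C.; and Harrenstein, P. 2016. A note on the McKelvey uncovered set and Pareto optimality. *Social Choice and Welfare* 46.

Contet, C.; Grandi, U.; and Mengin, J. 2025. Explaining tournament solutions with minimal supports. arXiv:2509.09312.

Contet, C.; Grandi, U.; and Mengin, J. 2026. Characterizing necessary losers to explain tournaments solutions. arXiv:2608.23446.

Duggan, J. 2013. Uncovered sets. *Social Choice and Welfare* 41.

Hajnal, P. 1991. An $\Omega(n^{4/3})$ lower bound on the randomized complexity of graph properties. *Combinatorica* 11.

Konczak, K.; and Lang, J. 2005. Voting procedures with incomplete preferences. *IJCAI Workshop on Advances in Preference Handling*.

Laffond, G.; Lainé, J.; and Laslier, J.-F. 1996. Composition-consistent tournament solutions and social choice functions. *Social Choice and Welfare* 13.

Maiti, A.; and Dey, P. 2024. Query complexity of tournament solutions. *Theoretical Computer Science*.

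Moulin, H. 1986. Choosing from a tournament. *Social Choice and Welfare* 3.

Sauer, N.; and Spencer, J. 1978. Edge disjoint placement of graphs. *Journal of Combinatorial Theory, Series B* 25.

Tideman, T. N. 1987. Independence of clones as a criterion for voting rules. *Social Choice and Welfare* 4.

# Appendix

## A Proofs for Section 4

Throughout, $S$ is neutral and clone-independent, and "the status" is that of a distinguished candidate $x$. Cloning another candidate preserves the status. So does replacing $x$ by a vertex-transitive tournament of clones and calling one of them $x$, since all these clones have the same status by neutrality.

### A.1 Proofs for Section 4.1

**Proof of Proposition 2.** Let $d$ be a positive integer such that $e_S(m)\le dm$ for infinitely many $m$. Below, $m$ is a sufficiently large such value. Let $x$ have the same view in $G$ and in $\tilde G$. We construct a tournament $X$ and show that the status is the same in $G$ and $X$. The argument applies to $\tilde G$ with the same $X$, which proves the proposition.

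**The tournament $Y$.** In $G$, replace $x$ by the tournament on $\mathbb Z_7$ with $i\to j$ if $j-i\in\{1,2,4\}$. For any two of its vertices, each of the four ways of being joined to them is realized by a third vertex. Hence the six new candidates are ordinary and have edges in both directions with the opposite side. The old candidates stay special or ordinary. An old ordinary candidate has an upward edge by definition and a downward edge with a new candidate.

Now replace every candidate other than $x$ by a *class* of clones, inside which every in-degree and the corresponding out-degree differ by at most one. Give the upper and lower sides $\lfloor (m-1)/2\rfloor$ and $\lceil (m-1)/2\rceil$ vertices, with classes on the same side as equal as possible. The resulting tournament $Y$ has the status of $G$. On each side that has special vertices, fix one special class, the *reference class*.

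There is a constant $\gamma\in(0,1/4)$, which we choose to work for both $G$ and $\tilde G$, with the following property.

> **(Y)** Every class has at least $\gamma m$ vertices. Every $y\ne x$ has at least $\gamma m$ in-neighbors and $\gamma m$ out-neighbors on its own side. If $y$ is ordinary, the same holds on the opposite side.

**Constants.** Put
$$\varepsilon=\frac{\gamma}{10},\quad \Delta=\frac{2d}{\varepsilon},\quad \Delta'=\frac{8d\Delta}{\varepsilon},\quad \delta=\frac{\varepsilon}{\Delta'},\quad j_0=\Big\lceil \frac{2d(\Delta+1)}{\delta}\Big\rceil .$$
Let $J$ be the result of $j_0$ iterations of $j\mapsto j+1+64d\,2^j$, starting at $j_0$. Put
$$\delta'=\min\Big\{\delta,\frac{2^{-J}}{32J}\Big\},\qquad \eta=\frac{\delta'}{4d}.$$
Let $J'$ be the result of $j_0$ iterations of $j\mapsto j+1+16d\,\eta^{-j}$, starting at $J$. None of these constants depends on $m$.

**The tournament $X$.** It consists of $x$ and two sides of the same sizes as in $Y$. Split each side evenly into a *strong* part, a *weak* part and, if $Y$ has special vertices on that side, a *special* part. In $X$, "ordinary" means strong or weak. Orient the edges not involving $x$ independently as follows.

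- Edges between a special vertex and the opposite side point downward.
- A special vertex loses to a strong vertex of its own side with probability $1-\eta$, and to a weak vertex of its own side with probability $\eta$.
- All other edges are oriented uniformly.

Each part has at least $m/7$ vertices. By Chernoff's bound and a union bound over polynomially many events, we can fix $X$ with the following property.

> **(X)** Take a part, a set $U$ of at most $J'+2d/\delta'$ vertices, and a prescription of how a further vertex is joined to $U$. If a vertex of that part follows the prescription with probability $p$, then at least $pm/8$ vertices of the part outside $U$ follow it.

**The goal.** Take supports of size at most $dm$ for $x$ in $X$ and in $Y$. Let $H_X$ and $H_Y$ be their graphs with $x$ removed. From now on, degree, adjacency and neighbors refer to these graphs.

We match the vertices of $H_X$ with those of $H_Y$, preserving sides. Two matched couples $(u,y)$ and $(u',y')$ *overlap* if $uu'\in H_X$ and $yy'\in H_Y$. They *conflict* if, moreover, these two edges have different orientations in $X$ and $Y$.

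A perfect matching without conflicts finishes the proof. Indeed, identify matched vertices, orient the edges of $H_X$ as in $X$, and orient all other edges as in $Y$. The result completes both supports.

Let $R$ be the set of vertices of $H_X$ with degree above $\delta m$, so that $|R|\le 2d/\delta\le j_0$. A special vertex of $X$ is *large* if its degree exceeds $\delta' m$, and *small* otherwise. There are at most $2d/\delta'$ large vertices.

**Stage 1: matching $R$.** Match $R$ greedily to pairwise non-adjacent vertices of degree at most $\Delta$, sending special vertices into the reference class of their side. This is possible because at most $\varepsilon m$ vertices of each graph have degree above $\Delta$. These couples do not overlap.

Let $R'$ consist of the neighbors of the partners of $R$ and the vertices of $H_Y$ with degree above $\delta m$. Then $R'$ is still unmatched and $|R'|\le j_0$. Call the vertices outside $R\cup R'$ *light*. Their degrees are at most $\delta m$.

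**Parking.** Later stages use the following operation. The *load* of a vertex is the sum, over its neighbors that belong to parked couples, of the degrees of their partners. A light vertex is *saturated* if its load exceeds $\varepsilon m$.

Let $z$ be an unmatched light vertex of either graph, and let $T$ be a set of at least $\gamma m$ vertices on the same side of the other graph. To *park* $z$ in $T$ is to match it with an unmatched light vertex $z'\in T$ such that:

- $z'$ has degree at most $\Delta$;
- $z'$ has no saturated neighbor;
- the new couple overlaps no previously parked couple.

We claim that this is possible as long as at most $\varepsilon m/\Delta$ couples are parked and only $O(1)$ other couples exist.

Parking $z$ adds at most $\Delta$ to the load of each neighbor of $z$. These contributions total at most $\varepsilon m$ per vertex. It also adds at most $\delta m\le\varepsilon m$ to the load of each neighbor of $z'$, and a light vertex receives such a contribution only while unsaturated. So light vertices have load at most $3\varepsilon m$.

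Each parked couple adds $2\deg(z)\deg(z')$ to the sum of all loads, which is therefore at most $2\Delta\cdot4dm$. Hence at most $\Delta'$ vertices are saturated, and together they have at most $\Delta'\delta m=\varepsilon m$ neighbors.

The overlap condition excludes at most as many choices of $z'$ as the load of $z$, so at most $3\varepsilon m$. The degree condition excludes at most $\varepsilon m$. At most $\varepsilon m$ vertices of $T$ are matched or not light. Since $6\varepsilon m<\gamma m$, the claim follows.

**Stage 2: ordinary vertices of $R'$.** We treat these one at a time. We maintain that every matched large vertex has its partner in a reference class.

Let $y$ be the next vertex and let $j\le J$ be the current number of couples. On the side of $y$, use the weak part of $X$ if that side has a reference class that beats $y$, and the strong part otherwise. We seek an unmatched vertex $v$ of this part such that:

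1. $v$ is joined to each matched ordinary vertex as $y$ is joined to that vertex's partner;
2. $v$ beats all large vertices of its side if it is strong, and loses to all of them if it is weak;
3. $v$ is adjacent to no matched small vertex.

Conditions 1 and 2 have probability at least $2^{-j}(1-2d\eta/\delta')=2^{-j-1}$. By (X), at least $2^{-j}m/16$ unmatched vertices satisfy them. Condition 3 excludes at most $J\delta'm\le2^{-j}m/32$ vertices. By averaging, some remaining $v$ has degree at most $64d\,2^j$. Match it with $y$.

Every large vertex is joined to $v$ as the reference class of its side is joined to $y$. On the side of $y$ this is condition 2, and on the opposite side both edges point downward. With conditions 1 and 3, this shows that $(v,y)$ conflicts with no earlier couple.

Next, park every unmatched neighbor $z$ of $v$ in a set of vertices that are joined to $y$ as $z$ is joined to $v$. If $z$ is large, use the reference class. Otherwise, (Y) provides such a set, since $y$ is ordinary.

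The new couple does not conflict with $(v,y)$. It overlaps no couple of Stage 1, because its $Y$-member is outside $R'$. It overlaps no couple of an earlier vertex of $R'$, because all neighbors of that vertex's partner were already matched. It overlaps no parked couple by definition. By the choice of $J$, the number of couples stays at most $J$.

**Stage 3: special vertices of $R'$.** Let $y$ be the next one and let $j$ be the number of couples. Choose an unmatched special vertex $v$ on the side of $y$ that is joined to each matched vertex of this side as $y$ is joined to that vertex's partner. By (X), there are at least $\eta^jm/8$ choices, so one has degree at most $16d\,\eta^{-j}$. Match it with $y$. All edges of $v$ and of $y$ with the opposite side point downward, so no conflict arises.

Again, park each unmatched neighbor $z$ of $v$ among the vertices joined to $y$ as $z$ is joined to $v$. On the side of $y$, use (Y). On the opposite side, use the whole side. As in Stage 2, there is no conflict. The number of couples stays at most $J'$.

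Now all neighbors of the partners of $R\cup R'$ are matched. Hence no later couple can overlap a couple containing a vertex of $R\cup R'$.

**Stage 4: remaining vertices of high degree.** Park every unmatched vertex of degree above $\Delta'$, in either graph, using its whole side. There are at most $4dm/\Delta'=\varepsilon m/(2\Delta)$ such vertices, so parking remains possible.

**Stage 5: the rest.** All unmatched vertices have degree at most $\Delta'$. Match them, preserving sides, so as to minimize the number of overlaps. Call the new couples *free*. Each side has more than $\gamma m$ free couples.

Suppose that a free couple $(v,y)$ overlaps another couple. Choose a free couple $(v',y')$ on the same side such that:

- $v'$ is neither $v$ nor a neighbor of $v$;
- $y'$ is not adjacent to the partner of any neighbor of $v$;
- $v'$ is not adjacent to the partner of any neighbor of $y$.

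The partners mentioned here are light, by the last observation of Stage 3. So at most $\Delta'+1+2\Delta'\delta m<\gamma m$ couples are excluded, and the choice is possible. Replace the two couples by $(v,y')$ and $(v',y)$. Neither overlaps any couple, which contradicts minimality. The matching thus has no conflicts. ∎

### A.2 Proofs for Section 4.2

The first item of Theorem 4 is Proposition 1. For the second, assume that $n$ is even and that $e_S(m)\le m^{12/11}$ for infinitely many $m$. Call these values of $m$ *good*. We must show that $S$ is local.

A *copy* of $v$ is a clone of $v$ with margin $0$ against $v$. Adding or deleting copies of candidates other than $x$ preserves the status. We say that $v$ *agrees with* $v'$ *on* $U$ if $M(v,u)=M(v',u)$ for all $u\in U$.

We start with two further operations that preserve the status.

**Lemma 6.** *Given a tournament $Z$ and a set $U\ni x$, suppose that every $v\notin U$ agrees on $U$ with some $f(v)\in U\setminus\{x\}$. Then the status is the same in $Z$ and in its restriction $Z[U]$.*

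*Proof.* Let $j\ge1$ candidates lie outside $U$, and let $m$ be good and large. For each such $v$, add to $Z[U]$ a batch of at least $L=\lfloor(m-|U|)/j\rfloor$ copies of $f(v)$, reaching $m$ candidates. Take a smallest support for $x$, and choose one candidate uniformly from each batch. The expected number of support edges among the chosen candidates is at most $m^{12/11}/L^2<1$, so some choice has none.

Set the margins among the chosen candidates as in $Z$. This preserves the status. Every unchosen candidate is still a copy of a member of $U\setminus\{x\}$, and deleting these leaves $Z$. ∎

**Lemma 7.** *Given a good $m$, let $r=m^{1/11}$. Let $G$ have at most $m/2$ candidates, and let $W\subseteq V(G)\setminus\{x\}$. There is a set $F\subseteq V(G)$ with $|F|\le4r|W|$ such that the following preserves the status: add one copy of each member of $W$, and then change arbitrarily the margins between these copies and $V(G)\setminus(F\cup W\cup\{x\})$.*

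*Proof.* Assume $W\ne\emptyset$. For each $w\in W$, add a batch of at least $\lfloor m/(2|W|)\rfloor\ge m/(4|W|)$ copies, reaching $m$ candidates. Take a support of size at most $rm$, and choose one copy uniformly from each batch. The expected number of support edges between the chosen copies and $V(G)$ is at most $4r|W|$. Fix a choice meeting this bound, and let $F$ be the set of endpoints of these edges in $V(G)$.

The permitted changes avoid the support. After them, each unchosen candidate is still a copy of its original and can be deleted. ∎

Call a tournament *rich* if every side $a\in\Sigma$ occurs and, for every $y\ne x$, each element of $P(y)$ equals $(M(z,x),M(z,y))$ for some $z\notin\{x,y\}$.

**Lemma 8.** *Given a tournament, there is a rich tournament with the same view and the same status.*

*Proof.* We first find a vertex-transitive tournament $K$ in which, for all distinct $u,v$, the pair $(M(z,u),M(z,v))$ takes every value in $\Sigma^2$ as $z$ ranges outside $\{u,v\}$. For a large prime $p$, set $M(i,j)=g(i-j)$ on $\mathbb Z_p$, where $g:\mathbb Z_p\to\Sigma$ is a uniformly random odd function. For $u\neq v$, at least $(p-3)/7$ choices of $z$ give independent uniform elements of $\Sigma^2$. The failure probability is thus at most $p^2|\Sigma|^2(1-|\Sigma|^{-2})^{(p-3)/7}<1$.

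Replace every candidate, including $x$, by a set of clones isomorphic to $K$. The status is preserved. The clones of $y\neq x$ have signature $P(y)$, and all its elements are now attained. The other clones of $x$ occupy every side and attain all of $\Sigma^2$, so they do not affect the view. ∎

**Proof of Theorem 4.** By Lemma 8, it suffices to show that rich tournaments $X$ and $Y$ with the same view have the same status. For every candidate other than $x$ in either tournament, the other tournament has a candidate with the same side and a smaller or equal signature. This follows from equality of the views, or from richness if the signature is $\Sigma^2$.

Call the $h$ members of $V(Y)\setminus\{x\}$ *colors*. Fix a large good $m$, and put
$$r=m^{1/11},\qquad q=\frac1{13h^2r}.$$
Constants hidden by $O(\cdot)$ depend only on $X$ and $Y$.

**The invariants.** We maintain a tournament $G$ with the status of $X$. Every $u\ne x$ has a color $\tau(u)$ with the same side as $u$. Copies inherit their color unless stated otherwise. The *default* margin of $u$ against $u'$ is $M_Y(\tau(u),\tau(u'))$. If the actual margin differs, we say that $u$ and $u'$ *deviate*.

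The tournament contains disjoint *families* $\mathcal F_v$, one for each $v\in V(X)\setminus\{x\}$. Outside the families, some candidates are *active*. They are of two kinds.

- *Delegates* carry masses $\lambda(c)\ge0$, which sum to $1$ within each color.
- There is one *spare* $s(v,y)$ of color $y$ for each family $\mathcal F_v$ and each color $y$.

The *deviation* of a candidate is the total mass of the delegates with which it deviates. We maintain bounds $\theta_v\ge q/2$ and three invariants.

- **(I1)** Active candidates deviate only with family members, and $s(v,y)$ deviates with no member of $\mathcal F_v$.
- **(I2)** If $u$ deviates with a delegate $c$, then $(M(u,x),M(u,c))\in P_Y(\tau(c))$.
- **(I3)** Every member of $\mathcal F_v$ has deviation at most $\theta_v$.

**Initialization.** Start from $X$, with $\mathcal F_v=\{v\}$ and $\theta_v=h$. Give each $v$ a color with the same side such that $P_Y(\tau(v))\subseteq P_X(v)$.

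For each color $y$, add one delegate of color $y$ and mass $1$. It is a copy of a candidate of $X$ with the side of $y$ and signature contained in $P_Y(y)$.

For each $v$ and $y$, we have
$$(M_Y(y,x),M_Y(y,\tau(v)))\in P_Y(\tau(v))\subseteq P_X(v).$$
By richness, this pair equals $(M_X(z,x),M_X(z,v))$ for some $z\notin\{x,v\}$. Add $s(v,y)$ as a copy of $z$, with color $y$.

Finally, set all margins among the added candidates to default. Lemma 6, with $U=V(X)$, shows that the status is preserved. The invariants hold by construction.

While some $\theta_v$ exceeds $q$, we perform the following three steps for that $v$. We check afterwards that $G$ always has at most $m/2$ candidates, as Lemma 7 requires.

**Step 1: cleaning.** Treat the active candidates $a$ one at a time. Apply Lemma 7 with $W=\{a\}$, add a copy $a'$, and set all its changeable margins to default. Let $a'$ take over the role and any mass of $a$, which becomes inactive.

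The candidate $a'$ deviates only with members of $F$ with which $a$ deviates. So the invariants persist, and after this step each active candidate deviates with at most $4r$ candidates.

**Step 2: thinning.** The mass assignments satisfying (I3) form a nonempty polytope. Under any of them, the deviations of all candidates sum to at most $4rh$. Hence at most $8rh/q$ of the inequalities in (I3) are tight. A vertex of the polytope therefore has at most $h+8rh/q=O(r^2)$ nonzero masses. Move to such a vertex, and make the delegates of mass zero inactive.

**Step 3: splitting.** Let $Q$ be the set of members of $\mathcal F_v$ with deviation above $\theta_v/2$. Then $|Q|=O(r^2)$. Let $W$ be the set of candidates outside $Q$ that deviate with some active candidate. Then $|W|=O(r^3)$. We can thus fix in advance an integer $t\ge2$ such that $t=O(r^4)$ and $t>4r|W|$ in every round.

Construct $G'$ from $G$ as follows.

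1. Replace each $u\in Q$ by copies $u_1,\dots,u_t$, all in $\mathcal F_v$.
2. For each delegate $c$, add copies $c_1,\dots,c_t$. They become delegates of mass $\lambda(c)/t$, and $c$ becomes inactive.
3. For all $c$, $u$ and $j$, set the margin between $c_j$ and $u_j$ to default.

Invariants (I1) and (I2) persist. The deviation of $u_j$ is $1-1/t$ times that of $u$, and other family members keep their deviation. So (I3) holds with $\theta_v$ replaced by $(1-1/t)\theta_v\ge q/2$.

We claim that $G'$ has the status of $G$. Apply Lemma 7 to $G'$ and $W$. Since $|F|<t$, there is an index $i$ such that $F$ contains no $c_i$. Add a copy $w^\circ$ of each $w\in W$, and set
$$M(w^\circ,c_i)=M\big(w,s(v,\tau(c))\big)$$
for all $w\in W$ and all delegates $c$ of $G$. The resulting tournament $Z$ has the status of $G'$. Let
$$U=\big(V(G)\setminus(W\cup Q)\big)\cup\{w^\circ:w\in W\}\cup\{u_i:u\in Q\}.$$
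Every changed margin involves some $c_j$, so $Z[U]$ is isomorphic to $G$. On $U$, each $w\in W$ agrees with $w^\circ$. For $j\neq i$, each $u_j$ agrees with $u_i$, and each $c_j$ agrees with $c$.

It remains to consider $c_i$. It agrees on $U$ with the spare $s=s(v,\tau(c))\in U$:

- against $x$, because they have the same side;
- against each $w^\circ$, by construction;
- against each $u_i$, because both margins are default, by item 3 and (I1);
- against the rest of $U$, because neither $c$ nor $s$ deviates with a candidate of $G$ outside $W\cup Q$.

Lemma 6 now proves the claim.

**The size of $G$.** Each round ends with $O(r^2t)=O(r^6)$ active candidates. Thus Steps 1 and 3 each add $O(r^6)$ candidates. All bounds $\theta_v$ are at most $q$ after $O(t\log(h/q))=O(r^4\log r)$ rounds. So $G$ always has $O(r^{10}\log r)$ candidates, which is at most $m/2=r^{11}/2$ for large $m$.

**Comparison with $Y$.** All deviations are now at most $q$. Put $L=\lfloor m/(2h)\rfloor\ge m/(3h)$. For each color, add a batch of $L$ copies of its delegates, using at most $\lambda(c)L+1$ copies of each $c$. Pad to $m$ candidates with copies of a family member. Every candidate other than $x$ then deviates with at most a fraction $q+O(r^6)/L\le2q$ of each batch.

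Let $H$ be the graph of a support of size at most $rm$. For each color $y$, choose $b_y$ uniformly and independently from its batch. Call $u\ne x$ *bad* if, for some colors $y\ne y'$, it deviates with $b_y$ and is adjacent in $H$ to $b_{y'}$. The expected number of bad candidates is at most
$$\sum_u h\cdot2q\cdot\frac{\deg_H(u)}{L}\le\frac{4qhrm}{L}\le12qh^2r<1.$$
Fix a choice without bad candidates, and let $U$ consist of $x$ and all $b_y$. By (I1), $U$ induces a tournament isomorphic to $Y$. For each $u\notin U$, we now change margins outside $H$ so that $u$ agrees on $U$ with some $b_y$.

- Suppose that $u$ deviates with none of its $H$-neighbors in $U\setminus\{x\}$. Set all its margins against $U\setminus\{x\}$ to default. Then $u$ agrees with $b_{\tau(u)}$.
- Otherwise $u$ deviates with an $H$-neighbor $b_y$. As $u$ is not bad, this is its only $H$-neighbor in $U\setminus\{x\}$. By (I2) and the richness of $Y$, some color $y'$ has the side of $u$ and satisfies $M_Y(y',y)=M(u,b_y)$. Give $u$ the margins of $b_{y'}$ against the rest of $U$.

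The new tournament completes the support, so it has the status of $X$. By Lemma 6, it also has the status of $Y$. Hence $S$ is local. ∎
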